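# ABSOLUTE CONTINUITY BETWEEN EXCHANGEABLE LAWS AND CERTAIN CONDITIONALLY IDENTICALLY DISTRIBUTED SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_\sigma$ be the law of a sequence $(X_n)$ with predictive distributions

$$\sigma_n=(1-a_n)\,\sigma_{n-1}+a_n\,\delta_{X_n},$$

where the gain $a_n$ is a function of $X_1,\dots,X_{n-1}$. We ask when $P_\sigma$ has the same null sets as an exchangeable law. If the state space is finite and $\sigma_0$ is strictly positive, then *every* exchangeable law whose prior has full support is equivalent to some $P_\sigma$, even if the prior is discrete or singular. On a standard Borel space, an exchangeable law producing finitely many distinct values is dominated by some $P_\sigma$ if and only if its finite-dimensional distributions are dominated by those of a Dirichlet sequence with base $\sigma_0$. In contrast, Pitman–Yor laws with positive discount and diffuse base are singular to every $P_\sigma$. For non-random gains in $(0,1)$ and any nondegenerate $\sigma_0$, we give a necessary and sufficient series test for $P_\sigma$ to be equivalent to an exchangeable law.

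*2020 Mathematics Subject Classification.* 60G09, 60G30, 60G25, 62F15.

*Key words and phrases.* Absolute continuity, Conditional identity in distribution, Exchangeability, Merging of opinions, Predictive distribution.

## 1. Introduction

We work on the sequence space $S^\infty$, where $S$ is a Borel subset of a Polish space. The coordinates are $X_1,X_2,\dots$, the filtration is $\mathcal F_n=\sigma(X_1,\dots,X_n)$, and $\mathcal P$ is the set of Borel probabilities on $S$.

A *strategy* $\sigma=(\sigma_0,\sigma_1,\dots)$, in the sense of [9], specifies the law $\sigma_0$ of $X_1$ and the conditional law $\sigma_n$ of $X_{n+1}$ given $\mathcal F_n$. It determines a law $P_\sigma$ on $S^\infty$. Our subject is the class of strategies

$$\sigma_n=(1-a_n)\,\sigma_{n-1}+a_n\,\delta_{X_n},\qquad n\ge1, \tag{1}$$

where the *gain* $a_n\in[0,1]$ is $\mathcal F_{n-1}$-measurable. Berti, Dreassi, Pratelli and Rigo proposed this class in [3] and studied its asymptotics in [4], where $1-a_n$ is called $Q_n$. The gains $a_n=1/(n+1)$ give a Dirichlet sequence with base $\sigma_0$, whose law we call $P_D$.

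### 1.1. How close to exchangeability?

Under (1), the sequence $(X_n)$ is conditionally identically distributed (c.i.d.): given $\mathcal F_n$, each $X_k$ with $k>n$ has law $\sigma_n$. By [2], the empirical measures $\mu_n$ converge weakly a.s. to a random probability $\mu$. Also, $(X_{n+1},X_{n+2},\dots)$ converges in distribution to the exchangeable law $E(\mu^\infty)$.

A main argument for using c.i.d. strategies in Bayesian prediction is that, in the long run, they should behave like exchangeable ones. Convergence in distribution is too weak to justify this, as stressed in [8]. Absolute continuity does justify it. Suppose $P_\sigma\ll R$ with $R$ exchangeable. Then:

- Every limit theorem that holds under $R$ almost surely, in probability or stably also holds under $P_\sigma$.
- The two conditional laws of the whole future merge in total variation, $P_\sigma$-a.s. [6].
- The law of $(X_{n+1},X_{n+2},\dots)$ converges in total variation to $E(\mu^\infty)$. Indeed, if $f=dP_\sigma/dR$, then $E_R(f\mid X_{n+1},X_{n+2},\dots)\to E_R(f\mid\mu)$ in $L^1(R)$.

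If instead $R\ll P_\sigma$, a Bayesian holding $R$ is certain that the forecasts of $\sigma$ will merge with her own. So we ask which exchangeable laws can be matched by (1) in these senses, and which gains achieve a match.

### 1.2. Earlier work

Sufficient conditions for particular limit theorems under (1), or under related rules, are in [1], [4] and [5]. For two colors and non-random gains, (1) is the time-dependent Pólya urn, whose limit is studied in [15] and [18]. Exact exchangeability of related urn rules is characterized in [17].

The closest paper to ours is [8]. It shows that an asymptotically exchangeable law can be singular to its exchangeable limit. It also considers total variation convergence of the shifted sequence as a remedy, but expects it to hold only rarely. We know of no earlier criterion for absolute continuity between (1) and the class of exchangeable laws.

### 1.3. Main results

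Write $S_n=\{X_1,\dots,X_n\}$, let $K_n$ be the cardinality of $S_n$, and let $\pi_n=\prod_{i=1}^n(1-a_i)$. The *prior* of an exchangeable law is the distribution of $\mu$ under that law.

Rule (1) looks restrictive. It has one free number per step, chosen before $X_n$ is seen, and it never changes the odds between two values other than $X_n$. Bayesian updating on three or more values generally does change such odds. Nevertheless, Theorem 4 shows that the rule is universal in the following sense.

- If $S$ is finite and $\sigma_0$ is strictly positive, every exchangeable $R$ whose prior has full support is equivalent to $P_\sigma$ for suitable gains.
- For general $S$, let $R$ be exchangeable with $\sup_nK_n<\infty$ a.s. Then $R\ll P_\sigma$ for suitable gains if and only if $R\ll P_D$ on each $\mathcal F_n$.

The condition $\sup_nK_n<\infty$ cannot be omitted. By Theorem 5, Pitman–Yor laws with positive discount and diffuse base are singular to every law of type (1).

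Non-random gains are far more rigid. Let $a_n\in(0,1)$ be constants and let $\sigma_0$ be nondegenerate. Let $\kappa(n)=E(K_n)$, with $\kappa(0)=0$ and linear interpolation between integers. Define

$$\varepsilon_n=n\,a_n-1,\qquad \Sigma=\sum_{n\ge1}\frac{\varepsilon_n^2}{n}\;\kappa\Big(\frac{n}{1+\varepsilon_n^2}\Big). \tag{2}$$

Theorem 8 gives the following, with no regularity assumption on $(a_n)$.

- $P_\sigma$ is equivalent to an exchangeable law if and only if $\Sigma<\infty$ and $\sum_n\pi_n=\infty$.
- If $\Sigma=\infty$, then $P_\sigma$ is singular to every exchangeable law outside the event $X_1=X_2=\cdots$.

We do not classify the exchangeable laws with infinitely many values that data-dependent gains can match. Also, the gains in Theorem 4 are computed from $R$, so that theorem describes the range of (1) and does not supply a fast algorithm.

## 2. Preliminaries

We write $N_n(x)=n\,\mu_n\{x\}$, $\pi_0=1$ and $S_0=\emptyset$. The letters $C$ and $c$ denote positive constants that may change from line to line. A relation between laws holds *locally* if it holds on each $\mathcal F_n$.

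Every law of type (1) is locally dominated by $P_D$. It is locally equivalent to $P_D$ if all its gains lie in $(0,1)$. The strategy of an exchangeable law $R$ is denoted by $\tau$, and each $\tau_n$ is taken symmetric in $X_1,\dots,X_n$.

### 2.1. Hellinger sums

For finite measures, let $h(\alpha,\beta)=\int(\sqrt{d\alpha}-\sqrt{d\beta})^2$. Given two strategies $\sigma$ and $\tau$, put

$$h_n=h(\sigma_n,\tau_n),\qquad H=\Big\{\sum_nh_n<\infty\Big\}.$$

Parts (a) and (b) below are a form of the Kabanov–Liptser–Shiryaev theorem [11].

**Lemma 1.** *Let $P$ and $R$ be the laws of any two strategies $\sigma$ and $\tau$.*

**(a)** *$P(\cdot\cap H^c)$ is singular to $R$.*

**(b)** *If $P\ll R$ locally, then $P(\cdot\cap H)\ll R$.*

**(c)** *If $\zeta$ is a stopping time with $\sum_{n<\zeta}h_n\le3/2$ and $R(\zeta=\infty)\ge63/64$, then $P(\zeta=\infty)\ge1/64$.*

*Proof.* Let $p_n$ and $r_n$ be the densities of $P$ and $R$ on $\mathcal F_n$ with respect to $M=(P+R)/2$. Then $Z_n=\sqrt{p_nr_n}\le1$ and $E_M(Z_{n+1}\mid\mathcal F_n)=Z_n(1-h_n/2)$. So, for every stopping time $\zeta$,

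$$E_M(Z_\zeta)=1-\frac12\,E_M\sum_{n<\zeta}Z_nh_n.$$

Taking $\zeta=\infty$ shows that $Z_\infty=0$ a.s. on $H^c$, which is (a). Under the assumptions of (c), the Cauchy–Schwarz inequality gives

$$1/4\le E_M(Z_\zeta)\le\sqrt{P(\zeta=\infty)}+\sqrt{R(\zeta<\infty)},$$

and (c) follows.

For (b), let $\xi_n=(r_{n+1}p_n/r_np_{n+1})^{1/2}$, which is positive $P$-a.s. We have

$$E_P(\xi_n-1\mid\mathcal F_n)=-h_n/2,\qquad E_P\{(\xi_n-1)^2\mid\mathcal F_n\}\le h_n.$$

Thus $\sum(\xi_n-1)$ and $\sum(\xi_n-1)^2$ converge $P$-a.s. on $H$. Hence $\prod\xi_n>0$, and so $r_\infty>0$, $P$-a.s. on $H$. □

### 2.2. Lower bounds from symmetry

Let $X=(X_n)$, and let $X'$ have the same law as $X$ and satisfy $\tau_n(X')=\tau_n(X)$. Then $h(\sigma_n(X),\sigma_n(X'))\le2h_n(X)+2h_n(X')$. Suppose that

$$0\le Y\le h\big(\sigma_n(X),\sigma_n(X')\big)\quad\text{and}\quad E(Y^2)\le C\,(EY)^2.$$

The Paley–Zygmund inequality then yields

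$$\Pr\big(h_n\ge EY/8\big)\ge1/(8C). \tag{3}$$

We use (3) together with the following fact.

**Lemma 2.** *Let $D_n\ge0$ be functions of a sequence of independent variables, with $\Pr(\sum D_n<\infty)>0$, and let $c\in(0,1)$. One can freeze finitely many initial variables at suitable values so that the following holds. If constants $t_n\ge0$ satisfy $\Pr(D_n\ge t_n)\ge c$ for all large $n$, then $\sum t_n<\infty$.*

*Proof.* Take $L$ such that $A=\{\sum D_n\le L\}$ has positive probability. By Lévy's 0–1 law, a suitable freezing gives $\Pr(A)\ge1-c/2$. Then $E(D_n1_A)\ge c\,t_n/2$ for large $n$, while $\sum E(D_n1_A)\le L$. □

## 3. Results

### 3.1. Gains depending on the data

Fix an exchangeable law $R$. We build gains that make $\sigma_n$ follow $\tau_n$.

The device is a version of the gambler's doubling system. We bet that the values seen so far will next appear once each, in a prescribed order. The gains are chosen so that, if this happens, $\sigma_n$ acquires exactly the desired odds. After a loss we bet again, with larger stakes if necessary. Corrections are spaced far enough apart for the losses to be affordable, and close enough together for $\sum h_n$ to converge.

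Let $L_0=0$, $L_k=\lceil\exp(k^{1/3})\rceil$ for $k\ge1$, and $\Gamma_k=\sum_{j<k}L_j$. For $k\ge1$,

$$L_k-L_{k-1}\le Ck^{-2/3}L_k,\qquad L_k\le Ck^{-2/3}(1+\Gamma_k). \tag{4}$$

An *attempt* started at time $m\ge2$ is the following rule for the gains. List $F=S_m=\{y_1,\dots,y_d\}$ in order of appearance, and put $b=\frac12\min_i\tau_m\{y_i\}$. The attempt consists of cycles. Cycle $k$ starts at time $\rho_k$, with $\rho_1=m$, and has *target* $t=\tau_{\rho_k}$. It consists of rounds followed by a pause.

In a *round* starting at time $n$, put

$$c_i=\lambda\,t\{y_i\}-\sigma_n\{y_i\},\qquad a_{n+i}=\frac{c_i}{1+c_1+\dots+c_i},\qquad i=1,\dots,d,$$

where $\lambda$ is the least number making all $c_i\ge4/n$. Then

$$\sigma_{n+i}=\frac{\sigma_n+\sum_{j\le i}c_j\,\delta_{X_{n+j}}}{1+\sum_{j\le i}c_j}. \tag{5}$$

The round is *won* if $(X_{n+1},\dots,X_{n+d})=(y_1,\dots,y_d)$. In that case $\sigma_{n+d}$ is proportional to $t$ on $F$. A lost round is followed by another round with the same target. The first win is followed by a *pause* of $L_k$ steps with gains $a_n=2/(n+1)$, and then cycle $k+1$ starts.

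The attempt *stops* at the first time $\zeta=n\ge m$ at which one of the following occurs:

- (S1) $X_n\notin F$, or $\tau_n\{y_i\}\le b$ for some $i$;
- (S2) a round is due to start and has $c_1+\dots+c_d>1$;
- (S3) $h_m+\dots+h_n>3/2$.

The gains used by the attempt satisfy $2/(n+1)\le a_n\le1/2$. So, if $\pi_m\le1/(m+1)$,

$$\pi_n\le\frac{m}{n(n+1)}\ \text{ for }m\le n\le\zeta,\qquad\text{and}\qquad\sum_{m\le n\le\zeta}\pi_n\le1. \tag{6}$$

For a signed measure $\alpha$, write $|\alpha|^2=\sum_{y\in F}\alpha\{y\}^2$. Given $x\in S^\infty$, let $R_m$ be the law that starts with $(x_1,\dots,x_m)$ and then follows $\tau$. Its expectation is denoted by $E_m$.

**Lemma 3.** *Let $x\in S^\infty$ have finite range $F$, and let $p\in\mathcal P$ have support $F$. Suppose that $(X_{m+1},X_{m+2},\dots)$ is exchangeable under each $R_m$, and that*

$$R_m\big(\mu(F)=1\big)\to1,\qquad E_m|\mu-p|^2\to0.$$

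*Suppose also that $|\sigma_m-p|\to0$ and $\pi_m\le1/(m+1)$ along $x$. Then the attempt started at time $m$ satisfies $R_m(\zeta=\infty)\to1$ as $m\to\infty$.*

*Proof.* Take $m$ large. Then $S_m=F$, and $b$ is bounded away from $0$. Constants below do not depend on $m$, $k$ or $n$.

The vector $(\tau_n\{y\})_{y\in F}$ is a martingale with limit $(\mu\{y\})_{y\in F}$. By Doob's inequality, the event

$$\Omega_m=\big\{\mu(F)=1,\ \tau_n\{y\}>b\text{ for all }n\ge m\text{ and }y\in F\big\}$$

has probability tending to $1$. On $\Omega_m$, (S1) a.s. never occurs.

Put $\rho_k=\infty$ if cycle $k$ is not reached by time $\zeta$, and put $\tau_\infty=\mu$. Define

$$v_k=E_m|\mu-\tau_{\rho_k}|^2,\qquad\omega_k=\sup_{\rho_k\le n\le\rho_{k+1}}|\tau_n-\tau_{\rho_k}|.$$

Then

$$E_m(\omega_k^2)\le4(v_k-v_{k+1}),\qquad v_k\le\min\big(E_m|\mu-p|^2,\ 1/\Gamma_k\big). \tag{7}$$

For the last bound, note that $\rho_k\ge m+\Gamma_k$. Hence $\tau_{\rho_k}$ predicts $\mu$ at least as well, in mean square, as the empirical measure of $X_{m+1},\dots,X_{m+\Gamma_k}$.

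*Pauses.* Suppose the pause of cycle $k$ starts at time $r$, and let

$$\xi_k=\max_{r<n\le r+L_k}\Big|\sum_{i=r+1}^n\frac{2}{i+1}\,(\delta_{X_i}-\tau_{i-1})\Big|.$$

Put $\xi_k=0$ if there is no such pause. Doob's inequality gives $E_m(\xi_k^2)\le16L_k/(m+\Gamma_k)^2$.

Let $\eta_k=\omega_k+\xi_k+1/(m+\Gamma_k)$. Summation by parts gives

$$\sum_kL_k\,E_m(\eta_k^2)\le C\sum_k(L_k-L_{k-1})\,v_k+C\sum_k\frac{L_k^2}{(m+\Gamma_k)^2}\longrightarrow0. \tag{8}$$

Indeed, by (4) and (7), each term tends to $0$ and is at most $Ck^{-4/3}$.

Since $\sigma_r$ is proportional to $t$ on $F$, we have $|\sigma_r-t|\le|\sigma_r(F)-t(F)|\le\pi_r+t(F^c)$. During the pause,

$$\sigma_n-t=\frac{\pi_n}{\pi_r}(\sigma_r-t)+\sum_{i=r+1}^n\frac{\pi_n}{\pi_i}a_i(\tau_{i-1}-t)+\sum_{i=r+1}^n\frac{\pi_n}{\pi_i}a_i(\delta_{X_i}-\tau_{i-1}).$$

The first sum has norm at most $\omega_k$. By Abel summation, the second has norm at most $2\xi_k$. Also $t(F^c)\le\tau_n(F^c)+\sqrt d\,\omega_k$. Therefore, throughout the pause,

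$$|\sigma_n-\tau_n|\le C\eta_k+\tau_n(F^c). \tag{9}$$

Moreover,

$$E_m\sum_{n\ge m}\tau_n(F^c)\,1_{\{S_n=F\}}=R_m(X_n\notin F\text{ for some }n)\longrightarrow0. \tag{10}$$

*Rounds.* Let $\Delta_k=|\sigma_{\rho_k}-\tau_{\rho_k}|+1/\rho_k$, with $\Delta_k=0$ if $\rho_k=\infty$. By assumption $\Delta_1\to0$. On $\Omega_m$, inequality (9) gives $\Delta_{k+1}\le C\eta_k+\sqrt d\,|\mu-\tau_{\rho_{k+1}}|$. Hence

$$E_m\big(\Delta_{k+1}^21_{\Omega_m}\big)\le Cv_k+CL_k/(m+\Gamma_k)^2.$$

Since $\Gamma_k$ grows faster than any power of $k$, dominated convergence shows that

$$\sum_kk^q\Delta_k^2\to0\quad\text{in probability, for every }q>0. \tag{11}$$

Consider a round starting at time $n$, and let $z=|\sigma_n-t|+1/n$. Then $\lambda-1\le4z/b$, so that $\sum_ic_i\le5dz/b$. By (5), the round multiplies $z$ by at most $A=1+10d/b$, and the same bound holds at its intermediate steps.

Let $g_k$ be the number of rounds of cycle $k$ that are completed and lost by time $\zeta$. Before $\zeta$, each prescribed value has conditional probability at least $b$. Hence $R_m(g_k\ge g)\le(1-b^d)^g$. So, for $\beta$ large, the event

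$$g_k\le\beta\log(k+1)\quad\text{for all }k$$

has probability as close to $1$ as we wish, uniformly in large $m$.

On the intersection of this event with $\Omega_m$, the rounds of cycle $k$ take at most $Ck$ steps. During them, $|\sigma_n-t|$ and $\sum_ic_i$ are at most $A^{g_k+1}\Delta_k\le Ck^q\Delta_k$, where $C$ and $q$ depend on $\beta$. Also $|\tau_n-t|\le\omega_k$.

*Conclusion.* By (11), the probability of stopping through (S2) tends to $0$. By (8)–(11),

$$\sum_{m\le n\le\zeta}|\sigma_n-\tau_n|^2\to0\quad\text{in probability}.$$

On $\Omega_m$ we have $h_n\le|\sigma_n-\tau_n|^2/b+\pi_n+\tau_n(F^c)$. Together with (6) and (10), this shows that the probability of stopping through (S3) also tends to $0$. □

**Theorem 4.** *Let $\sigma_0\in\mathcal P$, and let $R$ be exchangeable with $R(\sup_nK_n<\infty)=1$.*

**(a)** *There are gains such that $R\ll P_\sigma$ if and only if $R\ll P_D$ locally.*

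**(b)** *Suppose that $S$ is finite, $\sigma_0\{y\}>0$ for all $y\in S$, and the prior of $R$ has full support in $\mathcal P$. Then there are gains such that $P_\sigma$ and $R$ are equivalent.*

*Proof.* The condition in (a) is necessary because $P_\sigma\ll P_D$ locally. Assume it holds, as it does in (b).

Outside attempts, use $a_n=1/(n+1)$. Start an attempt at the first time $m\ge2$, later than the end of the previous attempt, at which the new attempt would have $R_m(\zeta=\infty)\ge63/64$. This is a measurable rule. All gains lie in $[1/(n+1),1/2]$. Thus $\pi_n\le1/(n+1)$, and $P_\sigma$ is locally equivalent to $P_D$.

Given the past, an attempt lasts forever with probability at least $63/64$ under $R$. By Lemma 1(c), it does so with probability at least $1/64$ under $P_\sigma$. So finitely many attempts are started, a.s. under both laws. If one of them lasts forever, then $H$ occurs, by (S3).

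Let $B$ be the event that finitely many attempts are started and all of them stop. On $B$, the signed measure $(n+1)\sigma_n-n\mu_n$ is eventually constant, so $\sigma_n-\mu_n\to0$ in total variation. No $x\in B$ can satisfy the assumptions of Lemma 3, since another attempt would then be started.

Under $R$, the measure $\mu$ has finite support a.s., and this support is the range of $(X_n)$. Apply martingale convergence to the conditional expectations of $1_{\{\mu(S_j)=1\}}$, $\mu\{X_j\}$ and $\mu\{X_j\}^2$, for each $j$. This shows that $R$-almost every $x\in B$ satisfies the assumptions of Lemma 3 with $p=\mu(x)$. Hence $R(B)=0$ and $R(H)=1$. Lemma 1(b), with the two laws interchanged, gives $R\ll P_\sigma$.

Now assume the hypotheses of (b). Suppose the gains are $1/(n+1)$ after time $m$. Given $\mathcal F_m$, the future is then a Pólya urn with strictly positive initial composition, whose frequencies converge to a strictly positive limit. Taking a union over $m$, we see that $\mu_n(x)$ converges to a strictly positive $p$ for $P_\sigma$-almost every $x\in B$.

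Along any such $x$ the posterior converges weakly to $\delta_p$, because $p$ lies in the support of the prior; see [10]. Indeed, the concave functions $\nu\mapsto\sum_y\mu_n\{y\}\log\nu\{y\}$ converge uniformly near $p$ to a function with a strict maximum at $p$. So Lemma 3 applies with $F=S$, and $P_\sigma(B)=0$. Thus $P_\sigma(H)=1$. Every finite string has positive $R$-probability, so Lemma 1(b) gives $P_\sigma\ll R$. □

In (b), the law of $\mu$ under $P_\sigma$ is equivalent to the given prior. For example, on any finite $S$ there are gains for which $\mu$ has rational coordinates a.s. and takes every rational value in $\mathcal P$ with positive probability.

We next show that some restriction on $K_n$ is needed. Let $0<\alpha<1$, $\vartheta>-\alpha$, and let $\tau_0$ be diffuse. The Pitman–Yor law has strategy

$$\tau_n=\frac{(\vartheta+\alpha K_n)\,\tau_0+\sum_{x\in S_n}(N_n(x)-\alpha)\,\delta_x}{n+\vartheta},\qquad n\ge1.$$

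It is exchangeable, and it is locally equivalent to $P_D$ when $\tau_0=\sigma_0$. Under this law, $K_n/n^\alpha$ has a finite positive limit a.s., and the number of values seen exactly once tends to infinity a.s.; see [16, Chapter 3].

**Theorem 5.** *Such a Pitman–Yor law $R$ is singular to $P_\sigma$ for every strategy of type (1).*

*Proof.* By Lemma 1(a), it suffices to prove that $R(H)=0$. By exchangeability, with probability tending to $1$ some $x\in S_n$ has $N_{4n}(x)=1$. So this happens for infinitely many $n$ a.s. Consider a path in $H$, and let $n\to\infty$ along such indices.

Put $U=S\setminus S_{4n}$. For $n\le k\le4n$, the masses $\sigma_k\{x\}$ and $\sigma_k(U)$ are obtained from $\sigma_n\{x\}$ and $\sigma_n(U)$ by multiplication by one and the same factor. On the other hand,

$$\tau_k\{x\}=\frac{1-\alpha}{k+\vartheta},\qquad\tau_k(U)=\frac{\vartheta+\alpha K_k}{k+\vartheta}.$$

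Choose $k\in[n,2n]$ and $l\in[3n,4n]$ with $h_k+h_l=o(1/n)$. The displayed masses are at least $c/n$. So, at times $k$ and $l$, their ratios to the corresponding $\sigma$-masses tend to $1$. It follows that $K_l/K_k\to1$. But $\liminf K_l/K_k\ge(3/2)^\alpha$ a.s. □

### 3.2. Non-random gains

From now on, $a_n\in(0,1)$ are constants, $\sigma_0$ is nondegenerate and $P=P_\sigma$. Put

$$W_n=1/\pi_n,\qquad w_n=a_nW_n=W_n-W_{n-1},\qquad\Lambda_n=\sum_{k=0}^{n-1}\pi_k,\qquad s_x=\sigma_0\{x\}.$$

Then $\sigma_n=\pi_n(\sigma_0+\sum_{k\le n}w_k\delta_{X_k})$. So $X_{n+1}$ can be realized as a *fresh* draw from $\sigma_0$ with probability $\pi_n$, and as a copy of $X_k$ with probability $\pi_nw_k$. These choices are independent over $n$; compare [4, Lemma 3].

The increments $\kappa(n+1)-\kappa(n)=\pi_nE\,\sigma_0(S_n^c)$ are nonincreasing. Hence $\kappa$ is concave and $\kappa(t)/t$ is nonincreasing. Define

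$$\psi_n(z)=\frac{z^2}{n}\,\kappa\Big(\frac n{1+z^2}\Big),\qquad\text{so that}\quad\Sigma=\sum_n\psi_n(\varepsilon_n).$$

The function $\psi_n$ increases with $|z|$ and satisfies $\psi_n(2z)\le4\psi_n(z)$. Also $\psi_n/2\le\psi_k\le\psi_n$ for $n\le k\le2n$, and

$$\frac{z^2}{1+z^2}\,\frac{\kappa(n)}n\le\psi_n(z)\le z^2\,\frac{\kappa(n)}n.$$

The lower bound and the Cauchy–Schwarz inequality give, for any finite family $(z_k)$,

$$\kappa(n)\Big(\frac1n\sum_k|z_k|\Big)^2\le\Big(\frac1n\sum_k(1+z_k^2)\Big)\sum_k\psi_n(z_k). \tag{12}$$

Since $\kappa(t)\ge\min(1,t)$, the condition $\Sigma<\infty$ implies

$$\sum_n\varepsilon_n^2/n<\infty. \tag{13}$$

The converse holds if $\kappa$ is bounded.

Let $I_j$ be the set of integers in $(2^j,2^{j+1}]$, and let $\bar\varepsilon_j=2^{-j}\sum_{k\in I_j}|\varepsilon_k|$. The ratio of $k\pi_k$ to $(k-1)\pi_{k-1}$ is $1-\varepsilon_k/(k-1)$. So (13) implies that $\bar\varepsilon_j\to0$ and

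$$\big|\log(n\pi_n)-\log(2^j\pi_{2^j})\big|\le C\bar\varepsilon_j\qquad\text{for }n\in I_j. \tag{14}$$

Thus, under (13), $n\pi_n$ is slowly varying and $n\pi_n/\Lambda_n\to0$. As $\kappa(n)\ge\Lambda_nE\,\sigma_0(S_n^c)$, we also get

$$\kappa(2n)-\kappa(n)\le\kappa(n)\,n\pi_n/\Lambda_n=o(\kappa(n)). \tag{15}$$

Finally, define the events

$$G_0=\{X_1=X_2=\cdots\},\qquad G=\{\text{each }X_i\text{ is observed infinitely often}\}.$$

**Lemma 6.** *If $P(\cdot\setminus G_0)$ is not singular to some exchangeable $R$, then $\Sigma<\infty$.*

*Proof.* By Lemma 1(a), $R(A\cap H\setminus G_0)>0$ whenever $P(A)=1$. By de Finetti's theorem, for each such $A$ there is a nondegenerate $\nu\in\mathcal P$ with

$$\nu^\infty(A\cap H)>0. \tag{16}$$

*Step 1: proof of (13).* Take $A=S^\infty$ and work under $\nu^\infty$. Fix a Borel set $B$ with $p=\nu(B)\in(0,1)$. For $n>m$, put

$$\bar w_n=\frac{W_n-W_m}{n-m},\qquad V_n=\sum_{k=m+1}^n(w_k-\bar w_n)^2.$$

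By averaging, some permutation $g$ of $\{m+1,\dots,n\}$ has $\sum_k(w_k-w_{g(k)})^2\ge2V_n$. Let $X'$ be obtained from $X$ by moving $X_k$ to position $g(k)$, and let

$$Y=\big(\sigma_n(X)(B)-\sigma_n(X')(B)\big)^2=\pi_n^2\Big(\sum_k(w_k-w_{g(k)})\big(1_B(X_k)-p\big)\Big)^2.$$

Then $Y\le h(\sigma_n(X),\sigma_n(X'))$ and $EY\ge2p(1-p)\pi_n^2V_n$. Also $E(Y^2)\le C(EY)^2$, where $C$ depends only on $p$. These facts remain true if $X_1,\dots,X_m$ are frozen. By (3) and Lemma 2, there is $m$ such that

$$\sum_n\pi_n^2V_n<\infty. \tag{17}$$

If all $V_n$ vanish, $w_n$ is eventually constant and (13) holds. Otherwise $\sum\pi_n^2<\infty$, because $V_n$ is nondecreasing.

By (17), for each large $k$ we can choose $n\in[2k,3k]$ with $n\pi_n^2V_n=o(1)$. The Cauchy–Schwarz inequality gives

$$W_k\ge W_m+(k-m)\bar w_n-\sqrt{kV_n}\ge\big(1/3-o(1)\big)W_n.$$

Hence $\pi_{2k}\ge c\,\pi_k$, and $\sum_{n\ge k}\pi_n^2\ge c\,k\pi_k^2$. Since $V_k-V_{k-1}\ge(w_k-\bar w_k)^2$, relation (17) yields $\sum_kk\pi_k^2(w_k-\bar w_k)^2<\infty$. Now $k\pi_k(w_k-\bar w_k)=\varepsilon_k+O(\pi_k+1/k)$, and (13) follows.

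This proves the lemma when $\kappa$ is bounded. From now on assume $\kappa(n)\to\infty$.

*Step 2: the atoms of $\nu$.* Under $P$, the variable $K_n$ counts the distinct values among independent fresh draws. The Efron–Stein inequality gives $\operatorname{Var}(K_n)\le E(K_n)$. Chebyshev's inequality along a subsequence and monotonicity then give $K_n\sim\kappa(n)$ a.s. The same argument applies to i.i.d. sequences with $E(K_n)\to\infty$; compare [13].

By the conditional Borel–Cantelli lemma, the event

$$A=\Big\{K_n\sim\kappa(n)\sim\sum_{k<n}\pi_k\,\sigma_0(S_k^c)\Big\}$$

has $P(A)=1$. Choose $\nu$ as in (16), and work under $\nu^\infty$ in Steps 2 and 3. Write $\nu_x=\nu\{x\}$, and let $\kappa_\nu(n)$ be the mean of $K_n$ under $\nu^\infty$.

Then $\kappa_\nu(n)\sim\kappa(n)=o(n)$, so $\nu$ is discrete. For $n\ge2$, (15) gives

$$\frac14\sum_{x:\ \nu_x<1/n}\big\{1-(1-\nu_x)^n\big\}\le\kappa_\nu(2n)-\kappa_\nu(n)=o(\kappa(n)).$$

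So at least $(1-o(1))\kappa(n)$ points have $\nu_x\ge1/n$.

Let $T_x$ be the time of the first appearance of $x$. On some event $A'\subset A$ of probability $2\eta>0$,

$$\pi_n\sum_xs_x\min(T_x,n)\le\sum_{k<n}\pi_k\,\sigma_0(S_k^c)\le C\kappa(n)\qquad\text{for all }n.$$

If $\nu_x\ge1/n$, then $E\{1_{A'}\min(T_x,n)\}\ge\eta^2/\nu_x$, because $\nu^\infty(T_x<\eta/\nu_x)\le\eta$. Therefore $\sum_{\nu_x\ge1/n}\pi_ns_x/\nu_x\le C\kappa(n)$. By Markov's inequality, there is $C_1$ such that the set

$$J(t)=\big\{x:\ 1/t\le\nu_x\le1/2,\ \ \pi_{\lfloor t\rfloor}s_x\le C_1\nu_x\big\}$$

has at least $\kappa(t)/2$ elements for all large $t$.

*Step 3: exchanging observations in pairs.* For $j\ge2$, put $B_j=I_{j-1}\cup I_j$ and $\ell_j=2^{-j}W_{2^j}$. Since $w_k=(1+\varepsilon_k)W_k/k$, relations (13) and (14) give

$$\sum_{k\in B_j}(w_k/\ell_j-1)^2=o(2^j). \tag{18}$$

For $k,l\in B_j$, let $d_{kl}=|w_k-w_l|/\ell_j$ if $\min(w_k,w_l)\le2\ell_j$, and $d_{kl}=0$ otherwise. Split $B_j$ into pairs $\{k,k'\}$ so as to maximize

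$$\Psi_j=\sum_{k\in B_j}\psi_{2^j}(d_{kk'}).$$

We claim that $\sum_j\Psi_j<\infty$. It suffices to treat the indices $j$ of one parity, for which the $B_j$ are disjoint. Put $k'=k$ for the finitely many unpaired $k$.

Let $\mathcal G$ be generated by the unordered pairs $\{X_k,X_{k'}\}$. Given $\mathcal G$, the sequence $X$ is determined by independent fair signs, one for each pair. The measure

$$\bar\sigma_j=\pi_{2^j}\Big(\sigma_0+\sum_{k\le2^{j+2}}w_k\,(\delta_{X_k}+\delta_{X_{k'}})\Big)$$

is $\mathcal G$-measurable. Let $n\in I_{j+1}$, and obtain $X'$ from $X$ by exchanging all pairs in $B_j$. Then $\sigma_n(X)$ and $\sigma_n(X')$ are both at most $\bar\sigma_j$, so

$$h\big(\sigma_n(X),\sigma_n(X')\big)\ge Y:=\sum_x\frac{\big(\sigma_n(X)\{x\}-\sigma_n(X')\{x\}\big)^2}{4\,\bar\sigma_j\{x\}}.$$

Given $\mathcal G$, the variable $Y$ is the squared norm of a Rademacher sum in a Hilbert space. Hence $E(Y^2\mid\mathcal G)\le3E(Y\mid\mathcal G)^2$. Since $\pi_n\ell_j\ge c\,2^{-j}$,

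$$E(Y\mid\mathcal G)\ge c\,4^{-j}\sum_{k\in B_j}\frac{d_{kk'}^2\,1_{\{X_k\ne X_{k'}\}}}{\bar\sigma_j\{X_k\}}.$$

Apply (3) and Lemma 2 to the signs, conditionally on $\mathcal G$, on the event $\nu^\infty(H\mid\mathcal G)>0$. We find that, with positive probability,

$$\sum_j\sum_{k\in B_j}\frac{d_{kk'}^2\,1_{\{X_k\ne X_{k'}\}}}{2^j\,\bar\sigma_j\{X_k\}}<\infty. \tag{19}$$

For $k\in B_j$ with $k<k'$, define

$$t_k=\frac{2^j}{1+d_{kk'}^2},\qquad Y_k=\frac{d_{kk'}^2}{2^j\,\nu\{X_k\}}\,1_{\{X_k\in J(t_k),\ X_{k'}\ne X_k\}}.$$

The $Y_k$ are independent and lie in $[0,1]$. By (18), $t_k\to\infty$. So Step 2 gives $EY_k\ge\psi_{2^j}(d_{kk'})/4$ for large $k$.

Condition on values of $(X_k,X_{k'})$ for which $Y_k>0$, and write $x=X_k$. The conditional mean of $\bar\sigma_j\{x\}$ is at most

$$\pi_{2^j}s_x+(4+d_{kk'})\,2^{-j}+2\pi_{2^j}W_{2^{j+2}}\,\nu_x\le C\nu_x.$$

Suppose that $\sum EY_k=\infty$. For $L>0$, put

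$$Z_n=\sum_{k\le n}Y_k\,1_{\{\bar\sigma_j\{X_k\}>L\nu\{X_k\}\}}\Big/\sum_{k\le n}EY_k,$$

where $j$ is the index of the block containing $k$. Markov's inequality gives $EZ_n\le C/L$. On the event (19), the terms $Y_k$ omitted from the numerator have a finite sum. So $Z_n\to1$ a.s. on that event, by the strong law for independent bounded nonnegative variables. By Fatou's lemma, (19) has probability at most $C/L$ for every $L$, a contradiction. This proves the claim.

*Step 4: conclusion.* Averaging over all pairings shows that $\Psi_j\ge|B_j|^{-1}\sum_{k,l\in B_j}\psi_{2^j}(d_{kl})$. For large $j$, at least half of the indices $l\in B_j$ have $w_l\le2\ell_j$. So there is $b_j\in(0,2\ell_j]$ such that

$$\sum_{k\in B_j}\psi_{2^j}\big((w_k-b_j)/\ell_j\big)\le2\Psi_j.$$

Put $\beta_j=2^{-j}\sum_{k\in B_j}|w_k-b_j|/\ell_j$ and $y_j=|b_j/\ell_j-1|$. By (12) and (18), $\sum_j\kappa(2^j)\beta_j^2<\infty$.

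If $\bar w$ is the mean of $w_k$ over $I_j$, then

$$b_{j+1}-\ell_{j+1}=(b_{j+1}-\bar w)+(\bar w-b_j)/2+(b_j-\ell_j)/2.$$

Since $\ell_{j+1}/\ell_j\to1$, this gives $y_{j+1}\le\frac23y_j+\beta_j+2\beta_{j+1}$ for large $j$. With (15), it follows that $\sum_j\kappa(2^j)y_j^2<\infty$.

For $k\in I_j$ we have $|W_k/k-b_j|\le\ell_j(y_j+\beta_j)$. Hence $|\varepsilon_k|\le C(|w_k-b_j|/\ell_j+y_j+\beta_j)$, and

$$\sum_{k\in I_j}\psi_k(\varepsilon_k)\le C\Psi_j+C\kappa(2^j)(y_j+\beta_j)^2.$$

The right side is summable in $j$. □

For the converse we use a birth process with immigration, an embedding familiar from the Dirichlet case [19].

**Lemma 7.** *If $\Sigma<\infty$, then $P(\cdot\cap G)\ll R$ for some exchangeable $R$.*

*Proof. Step 1: an immigration rate.* By (12) and (13),

$$\sum_j\kappa(2^j)\,\bar\varepsilon_j^{\,2}<\infty. \tag{20}$$

Define $u:\mathbb R\to\mathbb R$ by $u(j\log2)=\log(2^j\pi_{2^j})$ for $j\ge0$, by linear interpolation between these points, and by $u(t)=u(0)+t$ for $t<0$. Put

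$$\theta=e^u,\qquad\Theta(t)=\int_{-\infty}^t\theta,\qquad f_b=b\,\theta\,e^{-b\Theta}\quad(b>0).$$

By (14), $|u'|\le C\bar\varepsilon_j$ on $[j\log2,(j+1)\log2]$. For $\log n\le t\le\log(n+1)$, the ratios $\theta(t)/(n\pi_n)$ and $\Theta(t)/\Lambda_n$ are bounded away from $0$ and $\infty$.

Let $s_*$ be the diffuse mass of $\sigma_0$. In this step, sums over $x$ run over the atoms of $\sigma_0$. The description by fresh draws gives $\kappa(n)\ge s_*\Lambda_n+\sum_x(1-e^{-s_x\Lambda_n})$. So, for fixed $c>0$, the integral of $s_*\theta+\sum_xf_{cs_x}$ up to $(j+1)\log2$ is at most $C\kappa(2^j)$. By (20),

$$s_*\int u'^2\,\theta+\sum_x\int u'^2f_{cs_x}<\infty. \tag{21}$$

Integration by parts gives $\int_{-\infty}^T(b\theta)^2f_b\le2\int_{-\infty}^Tu'\,b\theta\,f_b$. By the Cauchy–Schwarz inequality, $\int(b\theta)^2f_b\le4\int u'^2f_b$. Hence, for each $c>0$,

$$\sum_x\int(s_x\theta)^2f_{cs_x}<\infty. \tag{22}$$

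*Step 2: the values already seen.* We prove that

$$\sum_n\sum_{x\in S_n}\Big(\sqrt{\sigma_n\{x\}}-\sqrt{\mu_n\{x\}}\Big)^2<\infty\qquad P\text{-a.s. on }G. \tag{23}$$

Take $n$ large, so that $\varepsilon_n^2\le n-1$. First,

$$\frac1n\,E\sum_x\min\big(N_n(x),\varepsilon_n^2\big)\le C\psi_n(\varepsilon_n). \tag{24}$$

If $\varepsilon_n^2\le1$, the left side equals $\varepsilon_n^2\kappa(n)/n$, and (24) is clear. Otherwise let $r=\lceil n/(1+\varepsilon_n^2)\rceil$. The sum is at most $\varepsilon_n^2K_r+\#\{k\le n:X_k\notin S_r\}$. For $k>r$, the c.i.d. property gives $P(X_k\notin S_r)=\kappa(r+1)-\kappa(r)\le\kappa(r)/r$. This proves (24).

Let $A_n=\{N_n(X_n)<\varepsilon_n^2\}$. For $k\le n$, the c.i.d. property also gives

$$P(A_n)\le P\big(N_{k-1}(X_n)+1<\varepsilon_n^2\big)=P\big(N_k(X_k)<\varepsilon_n^2\big).$$

Averaging over $k$ bounds $P(A_n)$ by the left side of (24). So only finitely many $A_n$ occur, a.s.

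For $x\in S_n$, define

$$M_n(x)=n\sigma_n\{x\}-N_n(x),\qquad\Phi_n(x)=\frac{M_n(x)^2}{N_n(x)},\qquad D_n(x)=\frac{\sigma_n\{x\}\,\Phi_n(x)}{2(N_n(x)+1)}.$$

Fix $x\in S_{n-1}$. Let $M,N,\Phi,D$ be the values at time $n-1$, and write $p=\sigma_{n-1}\{x\}$ and $\varepsilon=\varepsilon_n$. By (1), $M_n(x)=M+\varepsilon(1_{\{X_n=x\}}-p)$. We claim that

$$E\big(\Phi_n(x)1_{A_n^c}\mid\mathcal F_{n-1}\big)\le\Big(1+\frac{C\varepsilon^2}{n}\Big)\Phi-D+\frac Cn\min(N,\varepsilon^2). \tag{25}$$

If $\varepsilon^2\le N+1$, the left side is at most

$$p\,\frac{(M+\varepsilon-\varepsilon p)^2}{N+1}+(1-p)\frac{(M-\varepsilon p)^2}{N}\le\Phi-\frac{p\,(M^2-2|M\varepsilon|)}{N(N+1)}+\frac{\varepsilon^2p}{N}\le\Phi-D+\frac{2\varepsilon^2p}N.$$

Since $(n-1)p=M+N\le\Phi+2N$, this gives (25).

If $\varepsilon^2>N+1$, then $\varepsilon>0$ and $\{X_n=x\}\subset A_n$. So the left side is at most

$$(1-p)\Phi+\frac{2\varepsilon p\max(-M,0)}{N}+\frac{\varepsilon^2p^2}N.$$

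Here $p\Phi\ge D$. If $M<0$, then $p\le N/(n-1)$, so the middle term is at most $(\varepsilon^2\Phi+N)/(n-1)$. The last term is at most $2\varepsilon^2(\Phi+N)/(n-1)^2$. Again (25) follows.

Now consider a value $x$ first seen at time $n$. On $A_n^c$,

$$\Phi_n(x)=(\varepsilon_n+n\pi_ns_x)^2\le2\min(1,\varepsilon_n^2)+2(n\pi_ns_x)^2.$$

The expected contribution of such a value is therefore at most

$$2\min(1,\varepsilon_n^2)\,\frac{\kappa(n)}n+2\sum_x(n\pi_ns_x)^2\,\pi_{n-1}s_x\,e^{-s_x\Lambda_{n-1}}. \tag{26}$$

This is summable in $n$. The first term is at most $4\psi_n(\varepsilon_n)$, and the sum of the second is bounded by a multiple of (22), with $c$ small.

Fix a large $m$. For $n\ge m$, let $\Phi_n^i$ and $D_n^i$ be $\Phi_n$ and $D_n$ evaluated at the $i$-th distinct value. Set them to $0$ if $K_n<i$ or if one of $A_{m+1},\dots,A_n$ occurs. By (24)–(26),

$$E(\Phi^i_n\mid\mathcal F_{n-1})\le(1+C\varepsilon_n^2/n)\,\Phi^i_{n-1}-D^i_{n-1}+r^i_n,$$

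where the $r_n^i\ge0$ are predictable and $\sum_{i,n}E(r^i_n)<\infty$. By (13), the product of the factors $1+C\varepsilon_n^2/n$ is finite. Optional stopping therefore gives, for $z>0$,

$$\sum_{n\ge m}E(D_n^i)+z\,P\Big(\sup_{n\ge m}\Phi^i_n>z\Big)\le C\Big(E(\Phi_m^i)+\sum_{n>m}E(r^i_n)\Big).$$

The right side is summable in $i$. Thus, a.s., $\sum_{i,n}D^i_n<\infty$, each $\sup_n\Phi_n^i$ is finite, and all but finitely many of these suprema are at most $1/4$.

On $G\cap\bigcap_{n>m}A_n^c$, each count $N_n(x)$ of an observed value tends to infinity. It follows that $|M_n(x)|\le N_n(x)/2$ for all but finitely many pairs $(n,x)$ with $x\in S_n$. When this inequality holds,

$$\Big(\sqrt{\sigma_n\{x\}}-\sqrt{\mu_n\{x\}}\Big)^2\le\Phi_n(x)/n\le8D_n(x).$$

Letting $m\to\infty$ proves (23).

*Step 3: comparison with a birth process.* Take a Poisson process on $\mathbb R\times S$ with intensity $\theta(t)\,dt\,\sigma_0(dx)$. For each label $x$, keep only its first point. This point is the birth of the founder of a unit-rate Yule family with label $x$, and the families evolve independently.

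Given that there is at least one family, list all births in order as $(t_n,X_n)$. Let $\widetilde P$ be the law of this sequence. After the $n$-th birth, the next one has hazard measure

$$\lambda_{n,t}=n\mu_n+\theta(t)\,\sigma_0(\cdot\setminus S_n),\qquad t>t_n.$$

Define a second law $\widehat P$ by making the following independent choices: $X$ has law $P$, $t_1$ is standard normal, and $t_{n+1}-t_n$ is exponential with rate $n$. Its hazard measure is $n\sigma_n$, and $\widehat P\ll\widetilde P$ locally.

Let $\hat h_n$ be the Hellinger terms of these two laws. Let $\bar\lambda(r)\ge n$ be the average of the total masses of $n\sigma_n$ and $\lambda_{n,t_n+r}$. The affinity of the two laws of the next birth is

$$1-\frac{\hat h_n}2=\int_0^\infty\Big(\bar\lambda(r)-\frac12h(n\sigma_n,\lambda_{n,t_n+r})\Big)\exp\Big(-\int_0^r\bar\lambda\Big)dr.$$

Consequently,

$$\hat h_n\le\sum_{x\in S_n}\Big(\sqrt{\sigma_n\{x\}}-\sqrt{\mu_n\{x\}}\Big)^2+\pi_n\sigma_0(S_n^c)\int_0^\infty ne^{-nr}\Big(1-\sqrt{\frac{\theta(t_n+r)}{n\pi_n}}\Big)^2dr.$$

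Under $\widehat P$, the sequence $t_n-\log n$ converges a.s. Split the last integral at $r=1$, and use (14) and the bounds on $u'$. For large $n\in I_j$, the integral is at most

$$C\Big(\sum_{|i-j|\le L}\bar\varepsilon_i^{\,2}+e^{-n/2}\Big),$$

where $C$ and $L$ are finite and depend on the path.

Now $E\sum_{n\in I_j}\pi_n\sigma_0(S_n^c)\le\kappa(2^j)$. So, by (20), the resulting series has finite mean for each fixed $L$. With (23), we get $\sum_n\hat h_n<\infty$ a.s. on $G$. Lemma 1(b), applied on the state space $\mathbb R\times S$, gives $\widehat P(\cdot\cap G)\ll\widetilde P$.

*Step 4: an equivalent birth process with exchangeable labels.* We use Kendall's representation [14]. A unit-rate Yule family founded at time $T$ is generated as follows. Take $y=T-\log\mathcal E$, with $\mathcal E$ standard exponential. Given $y$, the births after $T$ form a Poisson process with intensity $e^{t-y}dt$.

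Let $\gamma(r)=\exp(r-e^r)$, the density of $\log\mathcal E$. For an atom $x$ of $\sigma_0$, the pair $(T,y)$ has density $f_{s_x}(T)\gamma(T-y)$, and any missing mass corresponds to an absent family. For the diffuse part, the triples $(x,T,y)$ form a Poisson process. Its intensity has density $\theta(T)\gamma(T-y)$ with respect to the product of the diffuse part of $\sigma_0$ and $dT\,dy$. All these objects are independent.

Modify the model by replacing $f_{s_x}(T)$ with $f_{s_x}(y)$ and $\theta(T)$ with $\theta(y)$. For $f=f_{s_x}$ or $f=\theta$,

$$\iint\Big(\sqrt{f(T)}-\sqrt{f(y)}\Big)^2\gamma(T-y)\,dT\,dy\le\frac14\int r^2\gamma(r)\,dr\int\Big(\frac{f'}f\Big)^2f.$$

Here $f'/f$ equals $u'-s_x\theta$ or $u'$. By (21) and (22), these bounds have a finite sum over the atoms, and the diffuse part also contributes a finite amount.

By Kakutani's theorem [12], products of equivalent laws are equivalent if the squared Hellinger distances are summable. Likewise, Poisson laws are equivalent if their intensities are equivalent and at finite Hellinger distance [7]. So the modified model is equivalent to the original one.

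In the modified model, $T$ has conditional density $\gamma(T-y)$ given $y$. This is the law of the first point of a Poisson process on $\mathbb R$ with intensity $e^{t-y}dt$. So, given all the pairs $(x,y_x)$, the families are independent Poisson processes with the proportional intensities $e^{-y_x}e^t\,dt$.

Finitely many births precede time $0$, so $\sum_xe^{-y_x}<\infty$. Given at least one family, the successive labels are therefore conditionally i.i.d., with law proportional to $\sum_xe^{-y_x}\delta_x$. Their law $R$ is exchangeable, and Step 3 gives $P(\cdot\cap G)\ll R$. □

We can now give the Lebesgue decomposition of $P$ relative to the whole exchangeable class. Note that $P(\cdot\cap G_0)$ is itself an exchangeable measure.

**Theorem 8.** *Let $a_n\in(0,1)$ be constants, let $\sigma_0$ be nondegenerate, and define $\Sigma$ by (2).*

**(a)** *If $\Sigma=\infty$, then $P(\cdot\setminus G_0)$ is singular to every exchangeable law.*

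**(b)** *If $\Sigma<\infty$, then $P(\cdot\cap G)$ is dominated by an exchangeable law, $P(\cdot\setminus G)$ is singular to every exchangeable law, and $P(G\setminus G_0)>0$.*

**(c)** *$P$ is dominated by an exchangeable law if and only if $\Sigma<\infty$ and $\sum_n\pi_n=\infty$. In that case $P$ is equivalent to its exchangeable limit $E(\mu^\infty)$.*

*Proof.* Part (a) is Lemma 6, and the first claim of (b) is Lemma 7.

Let $\Sigma<\infty$. Then $\kappa(n)=o(n)$, so $\liminf K_n/n=0$ $P$-a.s. Under any exchangeable law, a.s. on this event, $\mu$ is discrete and $G$ occurs. This proves the second claim of (b).

If $\sum\pi_n=\infty$, then $P(G)=1$ by the conditional Borel–Cantelli lemma, since $\sigma_n\{X_i\}\ge w_i\pi_n$ for $n\ge i$. As $P(G_0)<1$, we get $P(G\setminus G_0)>0$.

Suppose that $\sum\pi_n<\infty$. Given $X_1$, this value never recurs with probability $\prod_{n\ge1}(1-\sigma_1\{X_1\}\pi_n/\pi_1)>0$. So $P(G)<1$.

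Also, with positive probability $X_1\ne X_2$ and there is no fresh draw after time $2$. Given this, the share $z_n$ of $X_1$ in the total weight $w_1+\dots+w_n$ is a two-color martingale of type (1). Its gains $a_n'=w_n/(W_n-1)$, for $n\ge3$, are less than $1$ and square summable by (13). As in [15],

$$E\{z_n(1-z_n)\}=z_2(1-z_2)\prod_{k=3}^n(1-a_k'^2),$$

which has a positive limit. So both values recur infinitely often with positive probability. This completes (b), and the first claim of (c) follows.

Finally, let $P\ll R$ with $R$ exchangeable, and let $f=dP/dR$. Then $P(G)=1$, so $\lim_n\sigma_n\{X_i\}=\mu\{X_i\}>0$ $P$-a.s. for each $i$.

Let $P'$ be the image of $P$ under a permutation of the first $m$ coordinates. Both laws are locally equivalent to $P_D$. For $n\ge m$, their predictive distributions differ only at $X_1,\dots,X_m$, and by $O(\pi_n)$. Since $\sum\pi_n^2<\infty$, Lemma 1(b) gives $P\ll P'$.

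Hence $\{f>0\}$ is $R$-a.s. invariant under finite permutations. By the Hewitt–Savage law, it coincides $R$-a.s. with an event $\{\mu\in Z\}$. So $P$ is equivalent to the exchangeable law $R(\cdot\mid\mu\in Z)$. The prior of this law is equivalent to the distribution of $\mu$ under $P$, and therefore $P$ is equivalent to $E(\mu^\infty)$. □

We end with three consequences.

First, let $\sum a_n<\infty$. Then $\Sigma=\infty$ and $P(G_0)=0$, so $P$ is singular to every exchangeable law. Yet, if $(a_n)$ is also nonincreasing, the sample means of bounded functions obey the same stable CLT as in the exchangeable case, by [4, Theorem 6].

Second, the answer depends on $\sigma_0$ as well as on the gains. Take $w_n=\{\log(n+1)\}^\beta$. Then $\pi_n\sim1/(n\log^\beta n)$, and $\varepsilon_n\sim\beta/\log n$ if $\beta\ne0$. If $\sigma_0$ has finite support, $P$ is equivalent to an exchangeable law exactly when $\beta\le1$. If $\sigma_0$ is diffuse, then $\kappa(n)=\Lambda_n$, and equivalence holds exactly when $0\le\beta\le1$. In the diffuse case, the Dirichlet sequence $\beta=0$ thus lies on the boundary.

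Third, let $S$ be finite. The prior built in Step 4 of Lemma 7 has a density on each face of the simplex. So non-random gains in $(0,1)$ can give equivalence only for priors of this kind. By Theorem 4(b), data-dependent gains give it for every prior with full support, provided $\sigma_0$ is strictly positive.
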